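# One Pass per Parameter Group: The Cost of Learning Layer-wise Step Lengths for Convex Finite Sums

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic model building and related methods choose a separate step length for each parameter group, such as a layer. We ask how many gradient evaluations it costs to learn these step lengths. The objective is a strongly convex average of $N$ smooth convex functions. It has $r$ groups, and its condition number is $\kappa$ after the best rescaling of the groups. With the rescaling known, $\tilde O(N+\sqrt{N\kappa})$ component gradients suffice. We give a model building method that knows only crude bounds on the scales and uses $\tilde O(\sqrt{N\kappa}+Nr)$ component gradients. We also prove that no randomized method does better, up to logarithmic factors, when $N\le\kappa$ and $r\le\sqrt\kappa$. The lower bound assumes that the groups have dimension polynomial in $\kappa$ and that their scales may differ by a factor $\kappa$. In this regime, each unknown step length costs one pass over the data. With about $\sqrt\kappa$ groups, stochastic gradients lose their worst-case advantage over full gradients.

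---

Different layers of a model often need very different step lengths, and a grid search over all of them is too expensive. The stochastic model building (SMB) method of Birbil et al. (2021) addresses this by evaluating two gradients on the same mini-batch and building a separate model for each parameter group. Its analysis, given for an independent-batch variant, uses a single Lipschitz constant. It therefore does not say whether a method can match the best step length of every group, or what this would cost.

For one step length, backtracking is an inexpensive answer. Under interpolation it also works with stochastic gradients (Vaswani et al., 2019). AdaGrad (Duchi et al., 2011) adapts to many step lengths, but its guarantees concern regret and not the best rescaled condition number.

The closest work is multidimensional backtracking (Kunstner et al., 2023). It uses full gradients and cutting planes to match optimally scaled gradient descent up to a factor $\sqrt{2d}$ in dimension $d$. Gao et al. (2024) learn the scaling online and attain the optimally scaled gradient descent rate asymptotically. Zhang et al. (2026) extend that approach to stochastic gradients. For quadratics, Jambulapati et al. (2023) compute a nearly optimal diagonal scaling with $\tilde O(\kappa^{3/2})$ matrix-vector products. They also show that Jacobi scaling at worst squares the optimal condition number. Tyurin et al. (2026) tabulate bounds for the deterministic diagonal problem, including one that combines a secant estimate of the diagonal with acceleration.

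When the scaling is known, accelerated variance reduction solves finite sums with $\tilde O(N+\sqrt{N\kappa})$ component gradients (Lin et al., 2015; Allen-Zhu, 2018). This is optimal (Woodworth and Srebro, 2016). To our knowledge, no earlier method attains this rate with unknown group scales and a cost additive in the number of groups. We also know of no finite-sum lower bound that depends on this number.

We make three contributions for strongly convex averages of smooth convex functions. First, we give a method with complexity $\tilde O(\sqrt{N\kappa}+Nr)$ for all $N$ and $r$. Like SMB, it learns from differences of gradients of the same component. Second, we prove the lower bound $\tilde\Omega(\sqrt{N\kappa}+N\min\{r,\sqrt\kappa\})$ for $N\le\kappa$, large groups and widely spread scales. It holds for every randomized method, however it reuses its samples. Third, we show that the saturation at $r=\sqrt\kappa$ is real when $N$ is of order $\kappa$. Our results count oracle calls, and we report no experiments.

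## 1. Model Building with Cuts.

We consider
$$\min_{x\in\mathbb R^d}\ f(x)=\frac1N\sum_{i=1}^N f_i(x).$$
A component $f_i$ may be the loss of one sample or of one fixed mini-batch. An oracle call at a pair $(i,x)$ chosen by the method returns $f_i(x)$ and $\nabla f_i(x)$. We call $N$ oracle calls a *pass*.

The variables are split into known groups, $x=(x_1,\dots,x_r)$. For $w\in\mathbb R^r_{>0}$ we write $\|x\|_w^2=\sum_pw_p\|x_p\|^2$ and $wx=(w_1x_1,\dots,w_rx_r)$. Powers of $w$ are taken entrywise.

**Assumption 1:** There are unknown weights $\mu_p$ with $1\le\mu_p\le\Gamma/\kappa$ such that every $f_i$ is differentiable and, for all $x,h$,
$$0\le\langle\nabla f_i(x+h)-\nabla f_i(x),h\rangle\le\kappa\|h\|_\mu^2 .$$

**Assumption 2:** With the same weights, $\langle\nabla f(x+h)-\nabla f(x),h\rangle\ge\|h\|_\mu^2$ for all $x,h$.

These are the usual assumptions of variance reduction, stated in an unknown norm. The number $\Gamma$ is a crude bound on the unscaled condition number, and our upper bounds depend on it only logarithmically. Let $x^*$ be the minimizer and $f^*=f(x^*)$. Given a starting point $x_0$, we call $x$ an *$\epsilon$-solution* if $f(x)-f^*\le\epsilon(f(x_0)-f^*)$.

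The ideal step lengths are $\alpha^*_p=1/(\kappa\mu_p)\in[1/\Gamma,1]$. Two evaluations of one component give
$$y=\nabla f_i(x)-\nabla f_i(v),\qquad B=f_i(x)-f_i(v)-\langle\nabla f_i(v),x-v\rangle. \tag{1}$$
By a standard inequality for smooth convex functions (Nesterov, 2004, Theorem 2.1.5),
$$\|y\|^2_{\alpha^*}\le2B. \tag{2}$$
This constraint is linear in $\alpha^*$, and we call it a *cut*.

Algorithm 1 builds an affine lower model of $f$ around a center $c$ using trial step lengths $\alpha$. It returns either a point of sufficient decrease or a cut that $\alpha$ violates by a factor of two. Its model updates are those of MISO and Finito (Mairal, 2015; Defazio et al., 2014). Throughout, $\eta=N/4$.

> **Algorithm 1: Build$(c,\alpha)$**
>
> Set $v_i=c$ and evaluate $f_i,\nabla f_i$ there, for all $i$. For $t=0,1,2,\dots$:
>
> 1. Let $\ell(\cdot)=\frac1N\sum_i[f_i(v_i)+\langle\nabla f_i(v_i),\cdot-v_i\rangle]$, and let $g$ be its gradient.
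> 2. Set $x'=c-\eta\alpha g$ and $D=\ell(c)-\frac\eta2\|g\|_\alpha^2$.
> 3. If $N$ divides $t$, evaluate $f(x')$. If $f(x')\le D$, return $(x',g)$.
> 4. Draw $i$ uniformly and compute $(y,B)$ from (1) with $x=x'$ and $v=v_i$.
> 5. If $\|y\|_\alpha^2>4B$, return the cut $(y,B)$. Otherwise set $v_i=x'$.

The outer method keeps a polytope $\mathcal A$ of step lengths that are consistent with the cuts. It also keeps a weighted sum $\theta$ of negative model gradients. Put $\Lambda=2+\log\Gamma$ and $\beta=1-1/\Lambda$. The trial step lengths maximize, over $\mathcal A$, the strictly concave function
$$\psi(\theta,\alpha)=\sum_{p=1}^r\Big[\tfrac12\alpha_p^\beta\|\theta_p\|^2+\delta\log\alpha_p\Big].$$
The first term favors the groups in which gradients have accumulated. The logarithm ensures that every cut makes progress, as in analytic center methods (Atkinson and Vaidya, 1995). The exponent $\beta$ stabilizes the maximizer, much as in $p$-norm algorithms (Gentile, 2003).

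> **Algorithm 2: Phase$(x_0,\bar\Delta)$, where $\bar\Delta\ge f(x_0)-f^*$**
>
> Set $\delta=\kappa\bar\Delta/r$, $\gamma=\eta/(56\Lambda)$, $\mathcal A=[1/\Gamma,1]^r$, $x=x_0$, $A=0$ and $\theta=0$. While $A<2\kappa\Lambda$:
>
> 1. Set $\alpha=\arg\max_{\mathcal A}\psi(\theta,\cdot)$ and $z=x_0+\alpha^\beta\theta$.
> 2. Let $a>0$ solve $a^2=\gamma(A+a)$. Call Build at $c=(Ax+az)/(A+a)$ with step lengths $\alpha$.
> 3. If it returns a cut, intersect $\mathcal A$ with $\{\alpha':\|y\|_{\alpha'}^2\le2B\}$.
> 4. If it returns $(x',g)$, take the largest $\omega\in(0,1]$ with $14\Lambda\|\omega ag\|_\alpha^2\le\delta$. Update simultaneously
> $$x\leftarrow\frac{(1-\omega)Ax+\omega(A+a)x'}{A+\omega a},\qquad A\leftarrow A+\omega a,\qquad\theta\leftarrow\theta-\omega ag.$$
>
> Return $x$.

This is an accelerated proximal scheme (Monteiro and Svaiter, 2013) with the momentum damping of Carmon et al. (2022). We call a step *damped* if $\omega<1$. A cut changes the step lengths but does not reset the momentum, which is why the cost of learning is additive. The method stores $N$ gradients. We assume that the $r$-dimensional problem in line 1 is solved exactly, which takes no oracle calls.

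## 2. Convergence Analysis.

The full method starts with $\bar\Delta=\frac12\|\nabla f(x_0)\|^2$ and runs $\lceil\log_2(\Gamma/\epsilon)\rceil$ phases. Each phase starts from the previous output, with $\bar\Delta$ halved. All proofs are in the Appendix.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold, and let $0<\epsilon<1$. The method returns an $\epsilon$-solution with probability one. Its expected number of oracle calls is*
$$O\Big(\big(\sqrt{N\kappa}+Nr\big)\log^2(2N\Gamma)\,\log(2\Gamma/\epsilon)\Big).$$

Knowledge of $\kappa$ can be dropped at the cost of one more logarithm. Run the method with accuracy $\epsilon/\Gamma^2$ for the guesses $1,2,4,\dots$ of $\kappa$. Abandon a guess if some phase makes more than $6r\Lambda$ cuts and damped steps. Stop once $\|\nabla f(x)\|^2\le\epsilon\|\nabla f(x_0)\|^2/\Gamma$. This test certifies an $\epsilon$-solution, and the proof of Theorem 1 applies to every guess that is at least $\kappa$.

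When there are very many groups, it is cheaper to estimate their scales roughly and accept a squared condition number. The next result applies the Jacobi bound of Jambulapati et al. (2023) in our setting, using random probes as in Bekas et al. (2007). Here and below, a tilde hides powers of $\log(2Nr\Gamma/\epsilon)$.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold. A randomized method finds an $\epsilon$-solution with probability at least $4/5$ using $\tilde O(N+\kappa\sqrt N)$ oracle calls.*

## 3. Lower Bound.

The term $Nr$ in Theorem 1 arises because a single component may be the only one to expose a bad step length. Finding that component takes a pass. One might hope that a single pass exposes the bad step lengths of all groups at once. Our main result shows that a method can be forced to discover them one after another.

**Theorem 3.** *There are absolute constants $c,C,\kappa_0>0$ with the following property. Let $\kappa\ge\kappa_0$ and $\Gamma\ge\kappa^2$, and let each of the $r$ groups have dimension at least $\kappa^C$. Put $\bar N=\min\{N,\kappa\}$. Suppose that a randomized method makes at most $T$ oracle calls and returns a $\frac12$-solution with probability at least $\frac12$ on every instance satisfying Assumptions 1 and 2. Then*
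$$T\ \ge\ c\left(\sqrt{\bar N\kappa}+\bar N\min\Big\{\frac r{\log(2\bar N)},\ \sqrt\kappa\Big\}\right).$$

The first term is the known bound of Woodworth and Srebro (2016), which we rederive for completeness. We also borrow their use of random directions and flat regions to hide a chain.

The second term needs a new construction. Each link of the chain contains $O(\log(2\bar N))$ groups, half of them soft and half stiff. The next link appears only when the method moves along the soft groups. A convex cone makes uninformed attempts look the same whichever groups are soft. Only a rare component identifies them, and it does so only after the link has been reached.

Let $\mathcal T$ be the least number of calls with which some method finds an $\epsilon$-solution with probability at least $\frac12$ on every instance. Combining the three theorems with Markov's inequality gives the following.

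**Corollary 4.** *Let $\epsilon\le\frac12$, and let $\kappa$, $\Gamma$ and the groups be as in Theorem 3.*

1. *If $N\le\kappa$ and $r\le\sqrt\kappa$, then $\mathcal T=\tilde\Theta(\sqrt{N\kappa}+Nr)$.*
2. *If $N=\Theta(\kappa)$, then $\mathcal T=\tilde\Theta(\kappa\min\{r,\sqrt\kappa\})$ for every $r$.*

In the first regime, up to logarithms, a method can learn $\sqrt{\kappa/N}$ step lengths for free. Each further one costs a pass. At $r\approx\sqrt\kappa$ the complexity is $N\sqrt\kappa$. Theorem 1 already attains this with full gradients, by treating $f$ as a single component. Thus the factor $\sqrt N$ gained by variance reduction is lost.

In the second regime, a tuned method needs $\tilde O(1)$ passes, while an untuned one needs $\tilde\Theta(\min\{r,\sqrt\kappa\})$.

Refining the groups preserves both assumptions. Hence learning one step length per coordinate requires $\Omega(\bar N\sqrt\kappa)$ calls once $d$ exceeds a fixed power of $\kappa$.

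## 4. Conclusion.

For strongly convex finite sums with $N\le\kappa$ and $r\le\sqrt\kappa$, we have determined the cost of unknown layer-wise step lengths up to logarithms, under the dimension and range conditions of Theorem 3. The lower bound covers SMB and every other method based on component values and gradients. The upper bound is attained by a different model building method, and it is not a convergence theorem for SMB.

Our bounds do not match in general when $N\gg\kappa$, or when $r\gg\sqrt\kappa$ and $N\ll\kappa$. The hard instances also rely on strong convexity that comes from rare components. The cost may be smaller if every component is strongly convex in the unknown norm, or under interpolation. These cases are not settled here.

# APPENDIX

## Proof of Theorem 1

We first bound the cost of Algorithm 1.

**Lemma 5.** *For every center $c$ and every $\alpha\in(0,1]^r$, Build returns after $O(N\log(2N\Gamma))$ oracle calls in expectation.*

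*Proof.* Define
$$H(x)=f(x)+\tfrac1{2\eta}\|x-c\|^2_{1/\alpha},$$
and let $\hat x$ be its minimizer. The point $x'$ minimizes the same expression with $\ell$ in place of $f$, and that minimum equals $D$. Since $\ell\le f$, the quantity $G=H(\hat x)-D$ is nonnegative. Set $G=0$ once the routine has returned.

An update in line 5 adds $\frac1N(B+\langle y,\cdot-x'\rangle)$ to $\ell$. It therefore increases $D$ by
$$\frac BN-\frac\eta{2N^2}\|y\|_\alpha^2\ \ge\ \frac B{2N}.$$
In particular, $G$ never increases. If some index would give a cut, it is drawn with probability at least $1/N$. Otherwise every index gives an update, and the average of $B$ over the indices is
$$f(x')-\ell(x')=H(x')-D\ge G.$$
In both cases the conditional expectation of the next value of $G$ is at most $(1-\frac1{2N})G$.

Put $M=1+\eta\Gamma$ and $R=\frac1{2\eta}\|\hat x-c\|^2_{1/\alpha}$. The function $H$ is $(M/\eta)$-smooth in the norm $\|\cdot\|_{1/\alpha}$, so initially
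$$G\le\tfrac\eta2\|\nabla f(c)\|_\alpha^2\le M^2R.$$
If $R=0$, the routine returns at $t=0$. Otherwise, evaluating the regularized model at $\hat x$ gives $\frac1{2\eta}\|x'-\hat x\|_{1/\alpha}^2\le G$. By smoothness, $H(x')-D\le(M+1)G$.

Suppose that $G\le R/(4(M+1))$. Then $\|x'-c\|_{1/\alpha}\ge\frac12\|\hat x-c\|_{1/\alpha}$, and hence
$$H(x')-D\le R/4\le\tfrac1{2\eta}\|x'-c\|^2_{1/\alpha}.$$
This is the test $f(x')\le D$. By Markov's inequality, the routine survives the test at time $t$ with probability at most $4M^2(M+1)\mathrm e^{-t/(2N)}$. Summing over $t$ proves the claim. ∎

Next we study $\Psi(\theta)=\max_{\alpha\in\mathcal A}\psi(\theta,\alpha)$. By (2), $\mathcal A$ always contains $\alpha^*$. On $\mathcal A$ we have $\alpha_p\le\alpha_p^\beta\le\mathrm e\,\alpha_p$.

**Lemma 6.** *Let $\alpha$ attain $\Psi(\theta)$.*

1. *Adding a cut with $\|y\|_\alpha^2>4B$ decreases $\Psi(\theta)$ by at least $\delta/6$.*
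2. *If $14\Lambda\|h\|_\alpha^2\le\delta$, then*
$$\Psi(\theta+h)\le\Psi(\theta)+\langle\alpha^\beta\theta,h\rangle+14\Lambda\|h\|_\alpha^2.$$

*Proof.* For $\alpha'\in\mathcal A$, put $\rho_p=\alpha_p'/\alpha_p$. Define the nonnegative functions
$$D_0(\rho)=\rho-1-\log\rho,\qquad D_1(\rho)=1+\beta(\rho-1)-\rho^\beta.$$
Optimality of $\alpha$ gives $\sum_p(\frac\beta2\alpha_p^\beta\|\theta_p\|^2+\delta)(\rho_p-1)\le0$. Therefore
$$\psi(\theta,\alpha')\le\Psi(\theta)-\sum_p\Big[\tfrac12\alpha_p^\beta\|\theta_p\|^2D_1(\rho_p)+\delta D_0(\rho_p)\Big]. \tag{3}$$

If $\alpha'$ satisfies the new cut, then some $\rho_p$ is less than $\frac12$. Since $D_0(\frac12)>\frac16$, part 1 follows.

For part 2, write $\bar\rho=\max\{1,\rho\}$. Taylor's formula gives
$$D_1(\rho)\ge\tfrac12\beta(1-\beta)\bar\rho^{\beta-2}(\rho-1)^2.$$
We also have $|\rho^\beta-1|\le\bar\rho^{\beta-1}|\rho-1|$ and $\beta(1-\beta)\ge1/(2\Lambda)$. Together these yield $(\rho^\beta-1)^2\le4\Lambda\bar\rho D_1(\rho)$, and hence
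$$(\rho^\beta-1)\langle\theta_p,h_p\rangle-\tfrac12\|\theta_p\|^2D_1(\rho)\le2\Lambda\bar\rho\|h_p\|^2.$$

Now expand $\psi(\theta+h,\alpha')$, and use (3) and $\mathrm e(2\Lambda+\frac12)\le7\Lambda$. With $b_p=7\Lambda\alpha_p\|h_p\|^2\le\delta/2$, we obtain
$$\psi(\theta+h,\alpha')-\Psi(\theta)-\langle\alpha^\beta\theta,h\rangle\le\sum_p\big[b_p\bar\rho_p-\delta D_0(\rho_p)\big].$$
The maximum of the $p$th term over $\rho_p$ is $-\delta\log(1-b_p/\delta)$, which is at most $2b_p$. ∎

We now analyze one phase through the energy
$$\mathcal E=A(f(x)-f^*)+\Psi(\theta)-\langle\theta,x^*-x_0\rangle .$$
Initially $\mathcal E\le0$. Since $\alpha^*\in\mathcal A$, we have $\Psi(\theta)\ge\frac12\|\theta\|_{\alpha^*}^2-r\delta\log\Gamma$. Minimizing over $\theta$ and using $\frac12\|x^*-x_0\|_\mu^2\le\bar\Delta$ gives
$$\mathcal E\ge A(f(x)-f^*)-\kappa\Lambda\bar\Delta. \tag{4}$$

A cut decreases $\mathcal E$ by at least $\delta/6$. Suppose instead that Build returns $(x',g)$. Since $\ell$ is affine and $\ell\le f$,
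$$\begin{aligned}(A+a)f(x')&\le A\ell(x)+a\ell(z)-(A+a)\tfrac\eta2\|g\|_\alpha^2\\&\le Af(x)+af^*+a\langle g,z-x^*\rangle-28\Lambda\|ag\|_\alpha^2 .\end{aligned}$$
Put $h=-\omega ag$. By convexity of $f$ and $\omega\ge\omega^2$, the update increases $A(f(x)-f^*)$ by at most
$$-\langle h,z-x^*\rangle-28\Lambda\|h\|_\alpha^2.$$
By Lemma 6, the other two terms of $\mathcal E$ increase by at most
$$\langle h,z-x^*\rangle+14\Lambda\|h\|_\alpha^2.$$
Thus $\mathcal E$ decreases by at least $14\Lambda\|h\|_\alpha^2$. For a damped step this equals $\delta$.

By (4), a phase therefore contains at most $6\kappa\Lambda\bar\Delta/\delta=6r\Lambda$ cuts and damped steps. An undamped step increases $\sqrt A$ by
$$\frac a{\sqrt{A+a}+\sqrt A}\ge\frac{\sqrt\gamma}2,$$
so there are $O(1+\Lambda\sqrt{\kappa/N})$ undamped steps. At the end of the phase, (4) and $\mathcal E\le0$ give $f(x)-f^*\le\bar\Delta/2$.

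Finally, the initial $\bar\Delta$ lies between $f(x_0)-f^*$ and $\Gamma(f(x_0)-f^*)$. Hence $\lceil\log_2(\Gamma/\epsilon)\rceil$ phases suffice, and Lemma 5 gives the stated count. ∎

## Proof of Theorem 2

We maintain weights $W_p\ge\mu_p$, starting from $W_p=\Gamma$. Put $\varphi_i(\zeta)=f_i(x_0+W^{-1/2}\zeta)$. Its Hessian $H_i$ exists almost everywhere and satisfies $0\preceq H_i\preceq\kappa I$.

Draw $i$ uniformly, and draw independent standard Gaussian vectors $\zeta,\zeta'$. For a fixed coordinate $l$ in group $p$, let
$$U=\frac{\partial_l\varphi_i(\zeta)-\partial_l\varphi_i(\zeta')}{\sqrt2},\qquad Z=\frac{\zeta_l-\zeta_l'}{\sqrt2}.$$
Two oracle calls give these quantities for all groups. Gaussian integration by parts yields
$$h_p:=\mathbb E[UZ]=\mathbb E(H_i)_{ll}\in[\mu_p/W_p,\ \kappa\mu_p/W_p].$$

Given $i$, the variable $U$ has mean zero. The Gaussian Poincaré inequality therefore gives
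$$\mathbb EU^2\le\mathbb E\|\nabla U\|^2=\mathbb E(H_i^2)_{ll}\le\kappa h_p.$$
Integrating by parts in the direction of $Z$, we get
$$\mathbb E[Z^2U^2]=\mathbb EU^2+2\mathbb E[ZU\partial_ZU]\le\mathbb EU^2+\tfrac12\mathbb E[Z^2U^2]+2\mathbb E\|\nabla U\|^2.$$
Hence $\mathbb E[Z^2U^2]\le6\kappa h_p$.

By Chebyshev's inequality, the mean of $\lceil384\kappa\rceil$ draws is within $\sqrt{h_p}/4$ of $h_p$ with probability at least $3/4$. In each of $\lceil\log_2\Gamma\rceil$ rounds, take the median of $O(\log(2r\Lambda))$ such means. Halve $W_p$ if this median is below $1/4$. With probability at least $9/10$, all medians have the stated accuracy. On this event:

- If $W_p<2\mu_p$, then $h_p>1/2$ and $W_p$ is kept.
- If $W_p\ge8\kappa\mu_p$, then $h_p\le1/8$ and $W_p$ is halved.

At the end, $\mu_p\le W_p\le8\kappa\mu_p$ for all $p$. In the norm $\|\cdot\|_{W/(8\kappa)}$, both assumptions now hold with a single group and with $\kappa$ and $\Gamma$ replaced by $8\kappa^2$. Apply Theorem 1, and stop after ten times its bound on the expected cost. ∎

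## Proof of Theorem 3

We may take $x_0=0$. We construct random instances on which a method with too few calls fails with probability at least $4/5$. It then fails with at least this probability on some fixed instance.

The construction has three parameters:

- an integer $J$ with $41\le J\le\sqrt\kappa$;
- a number $\nu=N/q\le\kappa$, where $q\in\{1,\dots,N\}$;
- the least positive even integer $m\ge12\log\nu$.

Put $\lambda=1/(1000J^2)$ and $\tau=\kappa^{-C'}$, where $C'$ is a sufficiently large absolute constant.

**The cones.** Let $u=\mathbf 1/\sqrt m\in\mathbb R^m$ and
$$\mathcal K=\{k:\langle u,k\rangle\ge\tfrac45\|k\|\}.$$
This circular cone contains the ball of radius $3/5$ around $u$. Every $y$ in its polar cone satisfies $\langle u,y\rangle\le-\frac35\|y\|$.

Form a random set $S\subset\{1,\dots,m\}$ by choosing one index from each pair $\{2l-1,2l\}$, using independent fair coins. Indices in $S$ are *soft* and the others are *stiff*. The subscript "st" denotes restriction to the stiff indices.

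Let $w=2\cdot\mathbf 1_S/\sqrt m$, so that $\langle u,w\rangle=1$ and $\|w\|^2=2$. Define the closed convex cone
$$\mathcal C_S=\{(k+tw,o):k\in\mathcal K,\ 0\le t\le o\}\subset\mathbb R^{m+1}.$$

**Lemma 7.** *Fix $\zeta\in\mathbb R^m$ and put $y=\zeta-\Pi_{\mathcal K}\zeta$, where $\Pi$ denotes projection.*

1. *If $o\ge0$ and $\langle y,w\rangle\le0$, then the projection of $(\zeta,o)$ onto $\mathcal C_S$ is $(\Pi_{\mathcal K}\zeta,o)$.*
2. *We have $\mathbb P(\langle y,w\rangle>0)\le\mathrm e^{-m/12}$.*
3. *For all $o$, we have $\langle u,\zeta\rangle-o\le8\|\zeta_{\rm st}\|+10\operatorname{dist}((\zeta,o),\mathcal C_S)$.*

*Proof.* In part 1, the proposed point belongs to $\mathcal C_S$. The residual $(y,0)$ is orthogonal to it and has nonpositive inner product with every point of $\mathcal C_S$. This characterizes the projection.

For part 2, the vector $y$ lies in the polar cone of $\mathcal K$. So $\langle y,w\rangle>0$ implies $\langle y,w-u\rangle>\frac35\|y\|$. The left side is a sum of independent signs whose squared coefficients total at most $2\|y\|^2/m$. Hoeffding's inequality bounds the probability by $\mathrm e^{-9m/100}$.

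For part 3, every $k\in\mathcal K$ satisfies $\frac45\|k\|\le(\|k\|+\|k_{\rm st}\|)/\sqrt2$, and hence $\|k\|\le8\|k_{\rm st}\|$. Since $w_{\rm st}=0$, the function $\langle u,\zeta\rangle-o-8\|\zeta_{\rm st}\|$ is nonpositive on $\mathcal C_S$. It is also $10$-Lipschitz. ∎

**The instances.** Assume that
$$Jm\le r,\qquad7000J^2\le\kappa,\qquad\nu\le\kappa-4. \tag{5}$$
Arrange $Jm$ of the groups into $J$ *links* of $m$ groups each. For each link $j$, draw independently:

- a set $S_j$ as above, with associated vector $w_j$;
- a uniformly random set $I_j$ of $q$ components;
- a uniformly random unit vector $v_{j,l}$ in each of its groups.

Unused groups count as soft. Write $\xi_{j,l}=\langle v_{j,l},x\rangle$ and $\xi_j=(\xi_{j,l})_{l\le m}$.

Let $\phi(t,s)=(t-s)_+^2+(-t-s)_+^2$. For $s>0$, the function $t^2-\phi(t,s)$ is a Huber function of $t$. It is convex, is $2$-smooth, and lies between $0$ and $2s|t|$. Define
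$$\begin{aligned}\Phi_i(x,s)={}&\|x\|^2-\sum_{j,l}\phi(\xi_{j,l},s)+\nu\sum_{j:\,i\in I_j}\ \sum_{l\notin S_j}\phi(\xi_{j,l},s)+\sum_{j<J}d_j^2,\\ d_j={}&\operatorname{dist}\big((\xi_j+su,\ \langle u,\xi_{j+1}\rangle+s),\ \mathcal C_{S_j}\big),\end{aligned}$$
and
$$f_i(x)=\lambda\|x\|^2-\langle u,\xi_1\rangle+\Phi_i(x,s(x)),\qquad s(x)=\tau\sqrt{1+\|x\|^2}. \tag{6}$$
The threshold $s(x)$ grows with $\|x\|$ so that very large queries cannot expose the hidden directions. The final instance consists of the functions $f_i/\lambda$. This scaling does not affect relative accuracy.

**The assumptions hold.** Fix $s>0$. Each $\Phi_i(\cdot,s)$ is convex and nonnegative. Squared distances to convex sets are $2$-smooth, and each $\xi_j$ enters at most two of them. Thus
$$0\le\langle\nabla_x\Phi_i(x+h,s)-\nabla_x\Phi_i(x,s),h\rangle\le6\|h\|^2+2\nu\|h_{\rm st}\|^2.$$
In the average $\bar\Phi$ of the $\Phi_i$, the $\phi$-terms of the stiff groups cancel. So $\bar\Phi(x,s)-\|x_{\rm st}\|^2$ is convex in $x$.

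We now account for the dependence of $s$ on $x$. Jointly in $(x,s)$, the gradient of $\Phi_i$ vanishes at the origin and is $K$-Lipschitz with $K=O(\nu Jm)$. Consequently,
$$|\partial_s\Phi_i(x,s(x))|\le2K\sqrt{1+\|x\|^2}.$$
We also have
$$\|\nabla s\|\le\tau,\qquad\|\nabla s(x+h)-\nabla s(x)\|\le\frac{2\tau\|h\|}{\sqrt{1+\|x\|^2}}.$$
Compare the gradient difference of $\Phi_i(\cdot,s(\cdot))$ between $x$ and $x+h$ with the same difference when $s$ is frozen at $s(x)$. By the chain rule, they differ in norm by at most $(K+2K+4K)\tau\|h\|$. This is at most $\lambda\|h\|$ when $C'$ is large. Therefore
$$\begin{gathered}\lambda\|h\|^2\le\langle\nabla f_i(x+h)-\nabla f_i(x),h\rangle\le7\|h\|^2+2\nu\|h_{\rm st}\|^2,\\ \langle\nabla f(x+h)-\nabla f(x),h\rangle\ge\lambda\|h\|^2+2\|h_{\rm st}\|^2.\end{gathered}$$
Take $\mu_p=1$ on soft groups and $\mu_p=2/\lambda$ on stiff groups. By (5) and $\Gamma\ge\kappa^2$, the functions $f_i/\lambda$ satisfy both assumptions.

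**A solution must reach the last link.** Call link $j$ *small* at $x$ if $\|\xi_j\|\le s(x)/2$. We show that $x$ is not a $\frac12$-solution if link $J$ is small at $x$.

First, $f(0)=0$. Consider the point $x$ in the span of the $v_{j,l}$ with $\xi_j=250J\,w_j$ for every $j$. There, all $d_j$ and all stiff coordinates vanish. The first two terms of (6) total $-125J$. The Huber terms total at most $2s(x)\sqrt{Jm}\,\|x\|$, which is at most $J$ when $C'$ is large. Hence $f^*\le-124J$.

Now let link $J$ be small at $x$. We may assume $f(x)\le0$. Then $\|x\|\le1/\lambda$, so $s=s(x)\le1/20$. Put
$$\Sigma=\sum_{j<J}\big(\|\xi_{j,\rm st}\|^2+d_j^2\big)\le\bar\Phi(x,s).$$
Part 3 of Lemma 7 gives
$$\langle u,\xi_j\rangle-\langle u,\xi_{j+1}\rangle\le8\|\xi_{j,\rm st}\|+10d_j+8s.$$
Summing over $j<J$ and applying the Cauchy–Schwarz inequality, we get
$$\langle u,\xi_1\rangle\le13\sqrt{J\Sigma}+8Js. \tag{7}$$
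Thus $f(x)\ge\Sigma-13\sqrt{J\Sigma}-8Js\ge-43J$. Since $-43J>f^*/2$, the point $x$ is not a $\frac12$-solution.

**Links are discovered in order.** We run the method against an auxiliary oracle. Initially link 1 is *active*. A call $(i,x)$ *opens* the active link $j$ if $i\in I_j$ or $\langle y,w_j\rangle>0$, where $y$ is computed as in Lemma 7 from $\zeta=\xi_j+s(x)u$. After an opening call, link $j+1$ becomes active. The experiment stops if link $J-1$ is opened.

The auxiliary oracle returns the value and gradient of (6), with the following changes. It omits the $\phi$-terms and the distance terms of all links after the active link $j$. If the call does not open link $j$, it also replaces $d_j$ by $\operatorname{dist}(\xi_j+su,\mathcal K)$.

If all links after $j$ are small, this answer equals the true one. Indeed, the omitted $\phi$-terms vanish together with their gradients. So do the omitted distance terms, because $\xi_{j'}+su\in\mathcal K$ and $\langle u,\xi_{j'+1}\rangle+s\ge0$. By part 1 of Lemma 7, replacing $d_j$ changes neither the value nor the gradient.

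While a link lies after the active one, the auxiliary history does not use its directions $v_{j,l}$. Those directions are therefore still uniform given the current query. If all groups have dimension at least $d_0$, concentration on the sphere gives
$$\mathbb P\Big(|\langle v_{j,l},x\rangle|>\frac{\tau\|x\|}{2\sqrt m}\Big)\le2\exp\Big(-\frac{d_0\tau^2}{8m}\Big).$$
The same bound applies to the output. Take $T\le\nu J$ and let $d_0$ be a sufficiently large power of $\kappa$. By a union bound, with probability at least $9/10$, every link after the active one is small at every query and at the output. On this event, the true and auxiliary runs agree until the experiment stops.

**Each link takes many calls.** Condition on all randomness except $(S_j,I_j)$. Until link $j$ is opened, the auxiliary answers do not depend on this pair. The calls made while link $j$ is active therefore follow a fixed sequence, up to the call that opens it.

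By part 2 of Lemma 7, each call of this sequence satisfies the opening condition with probability at most $1/\nu+\mathrm e^{-m/12}\le2/\nu$. Call the link *fast* if it is opened within its first $\lfloor\nu/4\rfloor$ active calls. Its conditional probability of being fast is at most $1/2$.

Whether earlier links are fast does not depend on $(S_j,I_j)$. The number of fast links is thus dominated by a binomial variable with parameters $J-1$ and $1/2$. By Chebyshev's inequality, at least $(J-1)/4$ of the first $J-1$ links are not fast, with probability at least $1-4/(J-1)\ge9/10$.

Suppose that $T<\nu(J-1)/16$. Then, with probability at least $4/5$, link $J-1$ is never opened and link $J$ is small at the output of the true run. The method then fails. A successful method must therefore have
$$T\ge\nu(J-1)/16. \tag{8}$$

**The term that does not depend on $r$.** For this term we use a simpler family. Take $m=1$ and $u=1$, and draw the directions $v_j$ in $J$ disjoint sets of coordinates within one group. In (6), use
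$$\Phi_i(x,s)=\nu\sum_{j<J:\ i\in I_j}(\xi_j-\xi_{j+1}-s)_+^2.$$
For fixed $s$, this function is convex and $8\nu$-smooth. By the same chain-rule estimate, the functions $f_i/\lambda$ satisfy both assumptions with all $\mu_p=1$, provided that $9000\nu J^2\le\kappa$.

The point with all $\xi_j=250J$ again shows $f^*\le-124J$. Inequality (7) holds with $\Sigma=\bar\Phi$. A call opens link $j$ exactly when $i\in I_j$, and the terms of later links vanish when those links are small. The two preceding arguments therefore give (8) for this family too.

**Choice of parameters.** For any $\nu_0\ge1$, the choice $q=\lceil N/\nu_0\rceil$ gives $\frac12\min\{N,\nu_0\}\le\nu\le\nu_0$.

In the simpler family, take $\nu=N$ and $J=\lfloor\sqrt{\kappa/(9000N)}\rfloor$ if this integer is at least $41$. Otherwise take $J=41$ and $\nu_0=\kappa/(9000\cdot41^2)$. In both cases (8) gives $T=\Omega(\sqrt{\bar N\kappa})$.

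In the main family, take $\nu_0=\kappa/2$. Then $\nu=\Theta(\bar N)$ and $m=O(\log(2\bar N))$. Set
$$J=\Big\lfloor\min\big\{r/m,\ \sqrt{\kappa/7000}\big\}\Big\rfloor .$$
If $J\ge41$, then (5) holds and (8) gives the second term of the theorem. If $J<41$ and $\kappa_0$ is large, then $r=O(\log(2\bar N))$. In that case the second term is $O(\bar N)$ and is covered by the first. The larger of the two terms is at least half their sum, which completes the proof. ∎
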